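# The Optimal Evaluation Exponent for Convex Constrained Monotone Equations with Small Nonlinear Blocks

Claude

*Autonomous unpublished manuscript*

We study monotone equations $Ax+\Phi(x)=0$, $x\in\Omega\subset\mathbb R^n$. The monotone matrix $A$ and the closed convex set $\Omega$ are known, and $\Phi$ is a monotone Lipschitz black box made of blocks of fixed size at most $s$. Let $K=LR/\varepsilon$, where $L$ bounds the Lipschitz constants, $R$ bounds the initial distance to a solution, and $\varepsilon$ is the required residual. Put $\beta=(s-1)/(s+1)$. We give a deterministic method that uses $K^{2\beta}$ evaluations, or $K^{\beta}$ when $\Omega=\mathbb R^n$, up to a factor $O(\log^3(2nK))$. For $s\ge2$ we prove that neither exponent can be lowered, even by randomized methods and with $n$ polynomial in $K$. Only evaluations are counted, and they may be made outside $\Omega$.

## 1. Introduction

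We are concerned with the system

$$F(x):=Ax+\Phi(x)=0,\qquad x\in\Omega, \tag{1}$$

under the following assumptions.

**Condition A.**

1. The closed convex set $\Omega\subset\mathbb R^n$ and the matrix $A$ are known, with $\langle Ax,x\rangle\ge0$ for all $x$ and $\|A\|\le L$.
2. The variables are split into known blocks $x_e$ of size at most $s$, and $\Phi(x)=(\Phi_e(x_e))_e$. Each $\Phi_e$ is monotone and $L$-Lipschitz on its whole space.
3. Some solution $\bar x$ of (1) lies within a known distance $R$ of a given point $x_0$.

A method may evaluate $F$, or equivalently $\Phi$, at any points. It must return $x\in\Omega$ with $\|F(x)\|\le\varepsilon$. We assume $K=LR/\varepsilon\ge1$ and regard $s$ as fixed. No differentiability, symmetry or strong monotonicity is assumed.

Derivative-free methods for monotone equations largely descend from the hyperplane projection step of Solodov and Svaiter [2], which Wang, Wang and Xu [3] adapted to convex constraints. Xiao and Zhu [4] and Wang and Guan [1] combined it with conjugate gradient directions, and this line of work continues [5]. The aim in [1] is to gain some of the speed of Newton's method on large systems from function values alone. Both test problems in [1] have the form (1) with $A=0$ and $s=1$. This leads us to ask how much can be gained when a large system is nonlinear only in small groups of variables.

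Without such structure, the projection method with direction $-F$ needs $O(K^2)$ evaluations. If $\Omega=\mathbb R^n$, then $O(K)$ evaluations suffice, and this is optimal in high dimension [6, 7]. The quasi-Newton method of Jiang and Mokhtari [8] does better for smooth maps, once the iteration count is large relative to the dimension.

Small groups of variables have long been exploited in minimization, notably by Griewank and Toint [9] and Hochbaum and Shanthikumar [10]. The closest work that we know is that of Dong, Jiang, Lee, Padmanabhan and Ye [11]. They minimize a sum of low-dimensional convex functions with a nearly linear total number of calls to the summands. That result requires a potential, and gives no bound below the dimension on the number of successive evaluations.

With $\beta=(s-1)/(s+1)$, we prove the following bounds under Condition A.

| | Sufficient (Theorem 7) | Necessary for $s\ge2$ (Theorem 16) |
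|---|---|---|
| general $\Omega$ | $O(K^{2\beta}\log^3(2nK))$ | $K^{2\beta-\epsilon}$ |
| $\Omega=\mathbb R^n$ | $O(K^{\beta}\log^3(2nK))$ | $K^{\beta-\epsilon}$ |

The lower bounds hold for every fixed $\epsilon>0$ and all large $K$, with $n$ polynomial in $K$. Thus scalar blocks cost only polylogarithmically many evaluations. Blocks of size two cost about $K^{1/3}$ without constraints and $K^{2/3}$ with them. For every $s$, convex constraints exactly double the exponent. These statements concern information, and we make no claim about arithmetic cost.

Several of our tools are standard. Averages of points on a monotone graph underlie the accuracy certificates of [12], and entropy with unequal weights is used in multi-scale online learning [13]. We also use the centerpoint theorem [14], the idea of pointer chasing [15], and Shamir's secret sharing [16].

Section 2 describes the method and Section 3 analyzes it. Section 4 constructs the problems that show it is optimal.

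## 2. The Method

We first regularize (1). Write $P_\Omega$ for the projection onto $\Omega$.

**Lemma 1.** *Let $\mu=L/(9K^2)$, or $\mu=L/(2K)$ if $\Omega=\mathbb R^n$. Let $x^*$ be the unique solution of*

$$F(x)+L(x-P_\Omega x)+\mu(x-x_0)=0. \tag{2}$$

*Then $\|x^*-x_0\|\le R$. If $\|\hat x-x^*\|\le\xi:=\varepsilon/(6L)$, then $\|F(P_\Omega\hat x)\|\le\varepsilon$.*

*Proof.* The map in (2) is continuous and strongly monotone, so $x^*$ exists. Let $d$ be its distance to $\Omega$. The inner product of (2) with $x^*-\bar x$ gives

$$Ld^2\le\mu\langle x_0-x^*,x^*-\bar x\rangle\le\mu R^2/4 .$$

The middle term is nonnegative, so $\|x^*-x_0\|\le R$. Since $F$ is $2L$-Lipschitz,

$$\|F(P_\Omega\hat x)\|\le 3Ld+\mu R+2L\xi .$$

This is at most $\varepsilon/2+\varepsilon/9+\varepsilon/3$ in the first case. In the second case $d=0$, and it is at most $\varepsilon/2+\varepsilon/3$. □

Equation (2) reads $f(x)+B(x)=0$, where

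$$f(x)=\Phi(x)/\mu+x-x_0,\qquad B(x)=\big(Ax+L(x-P_\Omega x)\big)/\mu .$$

The map $B$ is known and monotone. By adding dummy variables, we may assume that each of the at most $n$ blocks has size exactly $s$.

For a pair $z=(x,g)$ put $q(z)=\langle x,g\rangle$. The components of a pair $b$ are written $(x_b,g_b)$. With $\kappa=1+L/\mu$, any two points on the graph of $f_e$ satisfy

$$\|x-x'\|^2\le q(z-z'),\qquad \|g-g'\|\le\kappa\|x-x'\|. \tag{3}$$

Let $z_e^*=(x_e^*,f_e(x_e^*))$. For each block the method keeps a probability measure $\alpha_e$ on at most $p=2s+2$ known graph points, called *anchors*. We write

$$\sigma_e(z)=\mathbb E_{b\sim\alpha_e}\,q(z-b),\qquad \hat x_e=\mathbb E_{b\sim\alpha_e}\,x_b .$$

Each phase halves an upper bound $V$ on $\sum_e\sigma_e(z_e^*)$. It first samples $f_e$ on $(s-1)$-dimensional grids around the anchors. This limits how badly a candidate for $z_e^*$ can violate monotonicity. An entropy argument then shows that such violations cannot recur often.

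The parameters are

$$c=\frac1{192p},\quad M=\lceil\kappa^{1/(s+1)}\rceil,\quad \Lambda=1+\frac{28(s-1)\kappa}{M^2},\quad H=C_s\ln(2n\kappa),\quad T=\lceil2000pH^2\Lambda\rceil,$$

where $C_s$ is a sufficiently large constant. Put $\varphi(y)=y\ln y+(H-1)y+e^{-H}$, which is nonnegative for $y\ge0$.

**Algorithm 2.**

*Step 0.* Let $\alpha_e$ be the unit mass at $(x_{0,e},f_e(x_{0,e}))$, and set $V=\kappa R^2$.

*Step 1.* If $V\le\xi^2$, return $P_\Omega\hat x$. Otherwise divide all pairs by $\sqrt V$ for the duration of this phase, so that $V=1$.

*Step 2.* For each anchor $b$, consider the cubes $x_b+[-\rho,\rho]^s$ with

$$\rho=\rho_0(1+c/2)^i\le2,\qquad i=0,1,\dots,\qquad \rho_0=c/(8\sqrt s\,\kappa n).$$

Divide each facet into $M^{s-1}$ equal cubes and evaluate $f_e$ at their vertices. All blocks are evaluated simultaneously.

*Step 3.* Call a pair $z$ *admissible* for block $e$ if $\sigma_e(z)\le1$ and (3) holds between $z$ and every anchor and every graph point from Step 2. Choose a maximal $c/(10\kappa n)$-separated set of admissible pairs, and round each admissible pair to a nearest member.

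Consider all tuples $(z_e)=(x,g)$ of admissible pairs with $g=-B(x)$ and $\sum_e\sigma_e(z_e)\le1$. The rounded values of their components are the *candidates*. Let $\mathcal N$ be the polytope of all families $\nu=(\nu_e)$ of marginals of random rounded tuples. Set $m_e=1/n$, and set $u_e(z)=r_e(z)=0$ for each candidate.

*Step 4.* Repeat the following round $T$ times.

(a) Put $\tau_e(z)=4\Lambda\big(m_e+6H\sigma_e(z)\big)+r_e(z)/(2H)$. Let $\nu\in\mathcal N$ minimize

$$\Psi(\nu)=\sum_{e,z}\big[u_e(z)\nu_e(z)+\tau_e(z)\varphi(\nu_e(z))\big].$$

(b) In each block put $S_e=\mathbb E_{\nu_e}\sigma_e(z)$, and choose an anchor $b$ with $\mathbb E_{\nu_e}q(z-b)\le S_e$. Evaluate $w=(x_w,f_e(x_w))$ at $x_w=(\mathbb E_{\nu_e}x+cx_b)/(1+c)$. Define

$$\ell_e(z)=q(z-w)+c\,q(z-b)+c\,q(w-b)+c/n .$$

(c) If $S_e>m_e$, *enlarge* the block: set $m_e=2S_e$ and add $24H\Lambda\sigma_e(z)$ to each $u_e(z)$.

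(d) In every other block, treat each candidate as follows. If $\ell_e(z)<0$, add $\tau_e(z)$ to $u_e(z)$. Otherwise subtract $\min\{\ell_e(z),\tau_e(z)\}$ from $u_e(z)$ and add it to $r_e(z)$.

*Step 5.* In each block, take a centerpoint of the $T$ points $(w,q(w))\in\mathbb R^{2s+1}$. Write it as a convex combination of at most $p$ of them, and let the weights define the new $\alpha_e$. Undo the scaling, halve $V$, and go to Step 1.

A centerpoint is a point such that every closed half-space containing it contains at least $T/p$ of the $T$ points, counted with multiplicity. It exists by the centerpoint theorem [14]. It lies in the convex hull of the points, so Carathéodory's theorem supplies the convex combination.

## 3. Convergence Analysis

In Lemmas 3–6 we consider one phase and assume that $\sum_e\sigma_e(z_e^*)\le1$. Then $(z_e^*)$ is one of the tuples in Step 3. We denote its rounding by $(z_e^\circ)$, and omit $e$ when a single block is discussed.

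For a probability measure $\nu$ on pairs, with mean $\bar z$, put

$$C(\nu)=\mathbb E q(z)-q(\bar z)=\tfrac12\mathbb E_{\nu\times\nu}\,q(z-z').$$

If $\nu$ and $\nu'$ have the same mean in the $x$-component, then

$$\mathbb E_{\nu\times\nu'}\,q(z-z')=C(\nu)+C(\nu'). \tag{4}$$

**Lemma 3.** *There are $(2n\kappa)^{O(1)}$ candidates. In every round, every admissible $z=(x,g)$ satisfies*

$$\|x-x_b\|\le\sqrt{\sigma(z)}+2\sqrt S\le3,\qquad \|x_w-x_b\|\le\sqrt S\le1. \tag{5}$$

*Moreover $\ell(z)\le17\kappa$ and $\ell(z^\circ)\ge q(z^*-w)\ge0$. Every $\nu\in\mathcal N$ satisfies*

$$\sum_e\mathbb E_{\nu_e}\sigma_e\le2,\qquad \sum_eC(\nu_e)\le c. \tag{6}$$

*Proof.* By (3) and Jensen's inequality, an admissible $z$ has $\|x-\hat x\|^2\le\sigma(z)\le1$, and it lies within $2\kappa$ of the mean $\bar b$ of $\alpha$. Some anchor has its $x$-component within distance $1$ of $x$. By (3), every admissible pair lies within $5\kappa$ of that anchor. The admissible set therefore has diameter at most $10\kappa$, which bounds the number of candidates.

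In the same way, $\mathbb E_\nu x$ lies within $\sqrt S$ of both $\hat x$ and $x_b$. This proves (5). With (3) it gives $\ell\le17\kappa$ and $\|z-w\|\le7\kappa$.

We have $|q(y)-q(y')|\le\frac12\|y+y'\|\|y-y'\|$ and $\sigma(z)=C(\alpha)+q(z-\bar b)$. Hence rounding changes each of $q(z-w)$, $\sigma(z)$ and $C(\nu_e)$ by at most $c/n$. This proves the claim on $\ell(z^\circ)$ and the first part of (6). Before rounding, any two tuples satisfy $\sum_eq(z_e-z_e')\le0$, because $B$ is monotone. This proves the second part. □

**Lemma 4.** *In every round, $\sum_e\mathbb E_{\nu_e}\ell_e\le6c$, and every candidate satisfies $\ell(z)\ge-\Lambda(\sigma(z)+S)$.*

*Proof.* Translate the block so that $b=0$. Then $\mathbb Ex-x_w=cx_w$, and

$$\mathbb Eq(z-w)=C(\nu)+\frac c{1+c}q(\bar z)-cq(w)=\frac{C(\nu)+c\,\mathbb Eq(z)}{1+c}-cq(w).$$

Thus $\mathbb E\ell\le C(\nu)/(1+c)+2cS+c/n$. Summing and using (6) gives the first claim.

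For the second claim let $y=(x+x_w)/2$, so that $\|y\|\le2$. Suppose first that $\|y\|_\infty<\rho_0$. Since $q(z),q(w)\ge0$,

$$q(z-w)=2q(z)+2q(w)-q(z+w)\ge-2\sqrt s\rho_0\cdot4\kappa=-c/n,$$

and so $\ell(z)\ge0$.

Otherwise there is $\theta\in[1/(1+c/2),1]$ such that $\theta y$ lies on the boundary of a cube from Step 2. Write $\theta y$ as a convex combination of the vertices of its grid cell. Let $\nu'$ be the corresponding measure on graph points. The cell has diameter at most $2\theta\|y\|\sqrt{s-1}/M$, so

$$C(\nu')\le2(s-1)\kappa\theta^2\|y\|^2/M^2 .$$

Let $\nu''$ give masses $1-\theta$, $\theta/2$, $\theta/2$ to $0$, $z$, $w$. These three pairs satisfy (3) with all grid points. By (4),

$$-C(\nu')\le C(\nu'')=\frac{\theta^2}4q(z-w)+\frac{\theta(1-\theta)}2\big(q(z)+q(w)\big).$$

Divide by $\theta^2/4$ and use $2(1-\theta)/\theta\le c$. This yields

$$\ell(z)\ge-4(s-1)\kappa M^{-2}\big(\|x\|^2+\|x_w\|^2\big).$$

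By (5), $\|x\|^2+\|x_w\|^2\le7(\sigma(z)+S)$. □

**Lemma 5.** *At the end of Step 4, $\sum_er_e(z_e^\circ)\le24cT+202H^2\Lambda$.*

*Proof.* Consider one round. The minimizer $\nu$ is positive on all candidates, because $\mathcal N$ contains a positive point and $\varphi'(0+)=-\infty$. By optimality, every $\nu'\in\mathcal N$ satisfies

$$\Psi(\nu')\ge\Psi(\nu)+\sum_{e,z}\tau\Big(\nu'\ln\frac{\nu'}\nu-\nu'+\nu\Big).$$

Let $\lambda$ be the change of $u$ in this round, so that $|\lambda|\le\tau$. The weights $\tau$ do not decrease, and $\varphi\ge0$. Add $\sum\lambda\nu'$ to the right side and minimize over each coordinate of $\nu'$ separately. It follows that $\min\Psi$ increases by at least

$$\sum_{e,z}\tau\nu\,(1-e^{-\lambda/\tau})\ge\sum_e\mathbb E_{\nu_e}\big(\tfrac12\lambda^+-2\lambda^-\big).$$

In case (d), Lemma 4 gives $\tau\ge4\ell^-$, so the block contributes at least $-2\mathbb E\ell$.

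In case (c) the block contributes at least $12H\Lambda S$. Here $-2\mathbb E\ell\le4\Lambda S$ by Lemma 4, and $m$ increases by $\Delta m\le2S$. So the contribution is at least $-2\mathbb E\ell+4H\Lambda\,\Delta m$.

Initially $\Psi\ge0$. By Lemma 4, after $T$ rounds,

$$\min\Psi\ge-12cT+4H\Lambda\Big(\sum_em_e-1\Big). \tag{7}$$

Now evaluate the final $\Psi$ at the unit masses on $z_e^\circ$. Each enlargement at least doubles $m_e$, and $m_e\le2$, so each block is enlarged at most $H$ times. Since $\ell(z^\circ)\ge0$ in every round,

$$u(z^\circ)\le24H^2\Lambda\sigma(z^\circ)-r(z^\circ).$$

Also $\varphi(1)\le H$ and $\varphi(0)=e^{-H}$. Since $r\le17\kappa T$, every weight $\tau$ is $O(\kappa^2H)$. By Lemma 3, $e^{-H}\sum_{e,z}\tau\le1$ if $C_s$ is large. Using (6), we obtain

$$\min\Psi\le96H^2\Lambda+4H\Lambda\sum_em_e-\tfrac12\sum_er_e(z_e^\circ)+1 .$$

Comparison with (7) proves the lemma. □

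**Lemma 6.** *The new anchors satisfy $\sum_e\sigma_e(z_e^*)\le1/2$.*

*Proof.* Fix a block. Call a round exceptional if the block is enlarged or if $\ell(z^\circ)>\tau(z^\circ)$. An exceptional round without enlargement multiplies $\tau(z^\circ)$ by $1+1/(2H)$. It can occur only while $4/n\le\tau(z^\circ)<17\kappa$. So there are at most $6H^2\le T/(2p)$ exceptional rounds.

Let $r$ be the final value of $r(z^\circ)$. By Lemma 3, the numbers $q(z^*-w)\ge0$ from the other rounds sum to at most $r$. Hence fewer than $T/p$ of all rounds have $q(z^*-w)>2pr/T$.

The quantity $q(z^*-w)$ is a nonconstant affine function of $(w,q(w))$. Its value at the centerpoint is therefore at most $2pr/T$, and this value is the new $\sigma(z^*)$. By Lemma 5, the sum over blocks is at most $2p(24c+202H^2\Lambda/T)\le1/2$. □

**Theorem 7.** *Under Condition A, Algorithm 2 returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ after $O(K^{2\beta}\log^3(2nK))$ evaluations. If $\Omega=\mathbb R^n$, it uses $O(K^\beta\log^3(2nK))$ evaluations. The constants depend only on $s$.*

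*Proof.* The inequality $\sum_e\sigma_e(z_e^*)\le V$ holds initially by Lemma 1, and Lemma 6 preserves it. By (3) it implies $\|\hat x-x^*\|^2\le V$. The output is thus correct by Lemma 1.

There are $O(\log2K)$ phases, each with $O(HM^{s-1}+H^2\Lambda)=O(H^2\kappa^\beta)$ evaluations. Finally, $\kappa=1+9K^2$ in general and $\kappa=1+2K$ without constraints. □

**Remark 8.** The blocks may overlap if they can be evaluated separately. Let $\Phi(x)=\sum_eP_e^T\Phi_e(P_ex)$, where $P_e$ selects at most $s$ coordinates and each coordinate is selected between $1$ and $\Delta$ times. Let each $\Phi_e$ be monotone and $(L/\Delta)$-Lipschitz. Stack the $P_e$ into $P$, and put $f_e(y_e)=(\Delta/\mu)\Phi_e(y_e)+y_e-P_ex_0$. In Step 3, replace $g=-B(x)$ by

$$y=Px,\qquad P^Tg=-\Delta B(x)-(\Delta I-P^TP)(x-x_0).$$

Any two such tuples have $\langle y-y',g-g'\rangle\le0$, which is all that Lemma 3 uses. Average the copies of each coordinate at the end. Theorem 7 then bounds the evaluations of each $\Phi_e$, with $n\Delta$ in place of $n$.

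## 4. Worst-Case Test Problems

Fix $s\ge2$, $d=s-1$ and $\delta\in(0,1/10]$. Let $T$ be a large integer, the number of evaluations allowed. Constants may depend on $s$ and $\delta$. The auxiliary letters of Sections 2 and 3, except $q$, are reused with new meanings.

The solutions of our problems encode a long sequence of states. Each state tells where in the blocks the next one is hidden, so an evaluation advances only one step. The main difficulty is to enforce this sequence by a monotone Lipschitz equation. We do so by making $q$ vanish on the differences of all possible solutions, which allows a single skew-symmetric matrix to serve them all.

**Lemma 9.** *Let $\chi:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz and vanish outside the unit ball. There is a monotone map on $\mathbb R^{1+d}$, with an absolute Lipschitz constant, such that*

$$t(1,u)\mapsto t\big(-\langle u,\psi\rangle,\psi\big),\qquad \psi=u+\chi(u),\qquad t\ge0,\ \|u\|\le1 .$$

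*Its value at $(t,y)$ depends on $\chi$ only through $\chi(y/t)$, and not at all if $t\le0$.*

*Proof.* Put $\psi(u)=u+\chi(u)$ for $\|u\|\le2$, and $\psi(u)=(4-\|u\|)^+u/\|u\|$ otherwise. Let

$$P(t,y)=\big(-\langle y,\psi(y/t)\rangle,\ t\psi(y/t)\big)\quad\text{for }t>0,$$

and $P=0$ for $t\le0$. This map is Lipschitz. At $u=y/t$, its Jacobian has the quadratic form

$$(\tau,\nu)\mapsto\langle\psi'(u)(\nu-\tau u),\nu-\tau u\rangle .$$

The form is nonnegative almost everywhere unless $r=\|u\|\in(2,4)$. In that range it is at least $-(a-r\tau)^2$, where $a=\langle\nu,u\rangle/r$.

Let $C_i=\{\|y\|\le it\}$ and $\Xi=\operatorname{dist}^2(\cdot,C_1)+\frac52\operatorname{dist}^2(\cdot,C_2)$. This function is convex, has a Lipschitz gradient, and vanishes on $C_1$. For $t>0$ and $r>2$, its Hessian form is at least $(a-\tau)^2+(a-2\tau)^2$. Since

$$a-r\tau=(r-1)(a-2\tau)-(r-2)(a-\tau),$$

the Cauchy–Schwarz inequality shows that the Jacobian form of $P+13\nabla\Xi$ is nonnegative almost everywhere. This is the required map. □

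For pairs of the form $Z=\big(t(1,u),\,t(-\langle u,\psi\rangle,\psi)\big)$, with arbitrary vectors $u$ and $\psi$, direct calculation gives

$$q(Z-Z')=tt'\langle u-u',\psi-\psi'\rangle. \tag{8}$$

*Parameters.* Choose a constant $k$ with $g=2^k-2\ge2^{4/\delta}$, and let $\mathbb F$ be the field with $2^k$ elements. Let $m=g^h$ be the least power of $g$ with $m\ge T^4$, so that $2^h\le2T^\delta$. Choose a prime $p\in[m,2m]$ and put

$$D=\lceil T^{1+2\delta}\rceil,\quad W=Dp,\quad\Gamma=\lceil2/\delta\rceil,\quad b_0=\lceil\Gamma\log_2W\rceil,\quad b=3b_0,\quad B=\Gamma bk,\quad J=3T .$$

Choose $D$ disjoint open balls of radius $3\eta$ in the unit ball of $\mathbb R^d$, with centers $a_0,\dots,a_{D-1}$ and $\eta$ of order $D^{-1/d}$. Put

$$\theta=4\eta^22^{-h},\qquad\alpha^2=\theta/(12Jb_0).$$

Since $1/\theta=O(T^{5/2})$ and $B=O(\log T)$, for large $T$ we have

$$4B/m\le\theta/(2J). \tag{9}$$

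*Blocks.* We use three kinds.

- A *hidden block* stores signs $\zeta_0,\dots,\zeta_{D-1}$. It is given by Lemma 9 with $\chi(u)=-2\eta\sum_v\zeta_v\phi(\|u-a_v\|/\eta)e_1$. Here $\phi=1$ on $[0,1]$, $\phi=0$ on $[3,\infty)$, and $\phi$ is linear between. At $u=a_v+\eta\zeta_ve_1$ it has $\psi=a_v-\eta\zeta_ve_1$.
- A *switch* is given by Lemma 9 in dimension two, with $\chi=0$.
- A *detector* is the scalar map $x\mapsto x+(x-\alpha)^+$.

*Lines and states.* A *line* is a set $\{(i,c+vi):0\le i<m\}$, with heights in $\mathbb Z_p$ and slope $0\le v<D$. There are $W$ lines, and two distinct lines share at most one point. A *state* is a $\Gamma$-tuple of lines, one for each *group*. Give each state a distinct name of $b_0$ bits. Its *code* is that name padded with zeros to a vector in $\mathbb F^b$.

*Sharing trees.* A sharing tree is a complete $g$-ary tree of height $h$ with values in $\mathbb F$. The children of a node are the values, at $g$ fixed nonzero points, of a polynomial of degree at most $g/2$. The value of that polynomial at zero is the value of the node. In a random tree the polynomials are chosen uniformly, from the root downward. We need two facts.

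(S1) If two trees differ at a node, they differ at $g/2$ or more of its children. Trees with different roots thus differ in at least $2^{-h}m$ leaves.

(S2) In a random tree, the joint law of any fewer than $(g/2+1)^h$ leaves does not depend on the root.

Fact (S1) follows from the degree bound. For (S2) use induction. At most $g/2$ children have $(g/2+1)^{h-1}$ or more of the chosen leaves below them, and the values of these children are independent and uniform. The chosen leaves below any other child have a law that does not depend on that child.

*Scenarios.* A scenario $\omega$ consists of:

- states $\sigma_1,\dots,\sigma_{J+1}$, where $\sigma_1$ is the same in all scenarios;
- for each *level* $j\le J$, *secrets* $S_{j,1},\dots,S_{j,\Gamma}\in\mathbb F^b$ whose sum is the code of $\sigma_{j+1}$;
- a sharing tree rooted at each entry of each secret.

Number the leaves of each tree by $0\le i<m$, and write each leaf as $k$ signs. A level then has $Bm$ signs.

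For each of these sign positions we provide $p$ hidden blocks, indexed by the points $(i,c)$, $c\in\mathbb Z_p$. Suppose $\omega$ has the sign $\zeta$ there, and its line in that level and group has slope $v$. Then $\omega$ activates the one block whose point is on this line. It assigns to that block the pair in (8) with

$$t=m^{-1/2},\qquad u=a_v+\eta\zeta e_1,\qquad\psi=a_v-\eta\zeta e_1 .$$

It assigns zero to the inactive blocks. For each bit $y\in\{0,1\}$ in the names of $\sigma_2,\dots,\sigma_{J+1}$ we provide a detector, to which $\omega$ assigns the graph point $(2\alpha y,3\alpha y)$.

*Kernels.* A kernel is a function of two scenarios $\omega,\omega'$. A prime denotes evaluation at $\omega'$, and brackets denote indicators. A kernel is *realizable at cost $C$* if it equals

$$\sum_i(w_i\lambda_i'+w_i'\lambda_i),$$

where $w_i,\lambda_i\ge0$ are functions of the scenario with $w_i\lambda_i=0$ and $\sum_i(w_i^2+\lambda_i^2)\le C$.

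Take one switch for each $i$, and assign to it the graph point above $w_i(1,0)+\lambda_i(1,1)$. By (8), these switches contribute exactly this kernel to $q$. They contribute at most $4C$ to the squared norm of the assigned pairs.

We write $\mathcal K\preceq\mathcal K'$ if $\mathcal K'-\mathcal K$ is realizable. Costs add, and they scale linearly under positive multiples. A function of the scenario is *short* if its values are strings of $O(\log T)$ bits.

**Lemma 10.** *Let $\pi$ be short. The following kernels are realizable with $T^{O(1)}$ switches.*

*(a) $[\pi=\pi']\,\mathcal T(r,r')$, at cost $a\sqrt N$. Here $r$ is short and takes $N$ values, and $\mathcal T$ is symmetric, zero on the diagonal, and satisfies $0\le\mathcal T\le a$.*

*(b) $[\pi=\pi'][f_1\ne f_1'][f_2\ne f_2']$, at cost $O(\log^2T)$, for short $f_1,f_2$, which may coincide.*

*Proof.* For (a), take for each pair of values $(\pi_0,r_0)$

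$$w=\gamma[\pi=\pi_0][r=r_0],\qquad\lambda=[\pi=\pi_0]\,\mathcal T(r_0,r)/(2\gamma),\qquad\gamma^2=a\sqrt N/2 .$$

For (b), split according to the first differing bit of $f_1$ and of $f_2$. This gives $O(\log^2T)$ kernels of type (a) with $N\le4$, in which the common prefixes are added to $\pi$. □

**Lemma 11.** *One can add $T^{O(1)}$ switches so that the resulting vectors of pairs $Z(\omega)=(X(\omega),G(\omega))$ satisfy*

$$q(Z(\omega)-Z(\omega'))=0\quad\text{for all }\omega,\omega',\qquad\|Z(\omega)\|^2=O(T\log^3T).$$

*Proof.* Fix a level $j$, and write $\sigma=\sigma_j$, $\sigma_+=\sigma_{j+1}$ and $N_j=[\sigma_j\ne\sigma_j']$. By (8), its hidden blocks contribute

$$\mathcal Q_j=\frac1m\sum[o=o']\big(\|a_v-a_{v'}\|^2-4\eta^2[\zeta\ne\zeta']\big).$$

The sum is over the $Bm$ sign positions, and $o$ is the activated point.

We first treat the positive terms. Their total in one group depends only on the two lines $\ell,\ell'$. It vanishes if $\ell=\ell'$. Otherwise it is at most $4bk/m$, because the lines meet at most once. By Lemma 10(a), it is $\preceq(4bk/m)[\ell\ne\ell']$, at cost $(4bk/m)\sqrt W=O(\log T)$. Also $N_j-[\ell\ne\ell']=[\ell=\ell']N_j$ is realizable. So the sum of all positive terms is $\preceq(4B/m)N_j$.

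We treat the negative terms in three steps. First,

$$[o=o'][\zeta\ne\zeta']-[\sigma=\sigma'][\zeta\ne\zeta']=[o=o'][\sigma\ne\sigma'][\zeta\ne\zeta']\succeq0 .$$

Second, at each leaf, the number of differing signs minus the indicator that the leaf differs is nonnegative. At each inner node, the number of differing children minus $g/2$ times the indicator that the node differs is nonnegative, by (S1). These are tables of constant size, so Lemma 10(a) applies with $\pi=\sigma$. Give the leaf tables weight $1/m$, and the tables at height $i\ge1$ weight $(g/2)^{i-1}/m$. Their sum telescopes. For each tree we obtain, at cost $O(1)$,

$$\frac1m[\sigma=\sigma']\sum[\zeta\ne\zeta']\succeq2^{-h}[\sigma=\sigma'][\text{the roots differ}].$$

Third, let $S=(S_a)$ list all roots of the level. This list is short and determines $\sigma_+$. We have

$$\sum_a[S_a\ne S_a']-N_{j+1}=\sum_a[S_{<a}\ne S_{<a}'][S_a\ne S_a']+[\sigma_+=\sigma_+'][S\ne S'].$$

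The right side, multiplied by $[\sigma=\sigma']$, is realizable by Lemma 10(b). Altogether,

$$\mathcal Q_j\preceq(4B/m)N_j-\theta[\sigma=\sigma']N_{j+1}. \tag{10}$$

The kernel $[\sigma=\sigma']N_{j+1}$ is realizable, and it equals $N_{j+1}-N_j+[\sigma_+=\sigma_+']N_j$. With $\theta_j=\theta(J+1-j)/J$, it follows that

$$\theta[\sigma=\sigma']N_{j+1}\succeq\theta_j(N_{j+1}-N_j).$$

Sum (10) over $j$, and use $N_1=0$ and (9). This gives

$$\sum_{j=1}^J\mathcal Q_j\preceq-\frac\theta{2J}\sum_{j=2}^{J+1}N_j .$$

The detectors of $\sigma_j$ contribute

$$6\alpha^2\sum_y[y\ne y']\preceq6\alpha^2b_0N_j=\frac{\theta}{2J}N_j .$$

So the total kernel of hidden blocks and detectors is $\preceq0$, and switches can cancel it exactly.

The uses of Lemma 10 above cost $O(\log^3T)$ per level. The hidden blocks and detectors have squared norm $O(\log T)$ per level. This proves the bound on $\|Z(\omega)\|$. □

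Fix a scenario $\omega_0$, with $Z(\omega_0)=(X_0,G_0)$. By Lemma 11 and polarization, $q$ vanishes on the span of the vectors $Z(\omega)-Z(\omega_0)$. Let the columns of $\binom UV$ be an orthonormal basis of this span. Let $w(\omega)$ be the coordinates of $Z(\omega)-Z(\omega_0)$ in that basis. With $\Phi$ the block map described above, define

$$F(x,w)=\big(\Phi(x)-G_0-Vw,\ \ V^T(x-X_0-Uw)\big). \tag{11}$$

Since $\langle Uw,Vw\rangle=0$, the linear terms in (11) form a skew-symmetric matrix of norm at most $2$. The constants can be absorbed into the blocks, with the coordinates of $w$ counted as scalar blocks. Thus $F$ has the form (1), with an absolute constant $L$ and dimension $T^{O(1)}$. Put

$$z(\omega)=(X(\omega),w(\omega)),\qquad z_0=z(\omega_0),\qquad R=1+\max_\omega\|z(\omega)-z_0\| .$$

Then $R^2=O(T\log^3T)$.

*The random instance.* Only the signs in the hidden blocks are unknown. Choose $\sigma_2^*,\dots,\sigma_{J+1}^*$ independently and uniformly, and let $\sigma_1^*=\sigma_1$. Give every line in every level and group a uniform secret in $\mathbb F^b$, subject to one condition per level: the secrets on the lines of $\sigma_j^*$ sum to the code of $\sigma_{j+1}^*$. We call this the *planted* law.

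Share all entries of all secrets by independent random trees. In the hidden block at the point $(i,c)$, let $\zeta_v$ be the corresponding sign of leaf $i$ for the unique line of slope $v$ through $(i,c)$.

The data along the states $\sigma_j^*$ form a scenario $\omega^*$. All its pairs lie on the graphs of the blocks, so $F(z(\omega^*))=0$.

**Problem 12.** Take the map (11), with $\Omega=\operatorname{conv}\{z(\omega)\}$ and $\varepsilon=\eta2^{-h}/(7B)$.

**Problem 13.** Take the map $F(z)+\mu(z-z_0)$ without constraints, with $\mu=T\alpha^2/(2R^2)$ and $\varepsilon=\mu R$.

Both problems start from $z_0$ and satisfy Condition A. For Problem 13 the bound on the distance follows as in Lemma 1.

For any point $z$, let $\hat\sigma_j(z)$ be the name obtained by rounding each detector coordinate of $\sigma_j$ to the nearer of $0$ and $2\alpha$. Say that $z$ *reveals a late state* if $\hat\sigma_j(z)$ is the name of $\sigma_j^*$ for some $j$ with $T+2\le j\le J$. There are at least $T$ such indices.

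Call a state $\sigma\ne\sigma_j^*$ *spurious* at level $j$ if the secrets on its lines sum to the code of some state. That sum is uniform. So the probability that any spurious state exists is at most $JW^{2\Gamma}/|\mathbb F|^b\le JW^{-\Gamma}$.

**Lemma 14.** *Every $\varepsilon$-solution of Problem 13 reveals a late state. If there are no spurious states, the same holds for Problem 12.*

*Proof.* Let $z$ be an $\varepsilon$-solution of Problem 13, and let $r=\|z-z(\omega^*)\|$. The detectors are $1$-strongly monotone, so the squared error in their coordinates is at most

$$\langle F(z),z-z(\omega^*)\rangle\le\mu Rr+\mu(Rr-r^2)\le\mu R^2<T\alpha^2 .$$

Each wrong name contributes at least $\alpha^2$ to this error. This proves the first claim.

Now let $z$ be an $\varepsilon$-solution of Problem 12. Write $z=\mathbb Ez(\omega)$ for a random scenario $\omega$. Then

$$F(z)=\big(\Phi(\mathbb EX)-\mathbb EG,\ 0\big).$$

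A detector whose bit has mean $\pi$ has a residual of size $\alpha\min\{\pi,1-\pi\}$. Our parameters satisfy $\varepsilon^2<T\alpha^2/(4b_0)$. By the Cauchy–Schwarz inequality, there is $j\in[T+2,J]$ whose $b_0$ bits have $\sum\min\{\pi,1-\pi\}<1/2$. Hence $\hat\sigma_j(z)$ names a state $\hat\sigma$, and $\Pr(\sigma_j=\hat\sigma)>1/2$.

Suppose $\hat\sigma\ne\sigma_j^*$. Since $\hat\sigma$ is not spurious, every scenario with $\sigma_j=\hat\sigma$ disagrees with the instance at some root on these lines. By (S1), it disagrees in at least $2^{-h}m$ signs.

Consider one of the $Bm$ hidden blocks activated by $\hat\sigma$. Let $\hat\ell$ be the line of $\hat\sigma$ in its group, and let $\zeta^*$ be the sign stored for $\hat\ell$. First keep only the contributions of scenarios with $\ell=\hat\ell$. Their averaged direction $u$ lies within $\eta$ of $a_v$, where $\chi=-2\eta\zeta^*e_1$. The last $d$ components of the residual then have norm

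$$4\eta m^{-1/2}\Pr(\ell=\hat\ell,\ \zeta\ne\zeta^*).$$

By Lipschitz continuity, the other scenarios change the residual by $O(m^{-1/2})$ times the probability that they activate the block. Each other line meets $\hat\ell$ at most once. Therefore, for large $T$, the norms of these $Bm$ residuals sum to at least

$$m^{-1/2}\big(2\eta2^{-h}m-O(B)\big)\ge\eta2^{-h}\sqrt m .$$

It follows that $\|F(z)\|\ge\eta2^{-h}/\sqrt B>\varepsilon$, a contradiction. □

**Lemma 15.** *The output of a deterministic method with $T$ evaluations reveals a late state with probability $o(1)$, uniformly over methods.*

*Proof.* By Lemma 9, an evaluation depends on at most one sign in each hidden block. We give the method the whole leaf containing that sign, and say that the leaf is *read*. A line in a given level and group is *opened* once more than $2^{-h}m$ of its leaves have been read.

Each level and group has $bkmp$ blocks. So the fraction of its lines that are ever opened is at most

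$$f=\frac{Tbkmp}{2^{-h}mW}=\frac{2^hbkT}D=O(T^{-\delta}\log T).$$

Call a run *bad* if, for some $j\le J$, all $\Gamma$ lines of $\sigma_j^*$ are opened at level $j$ by evaluations numbered less than $j$.

Fix the states $\sigma^*$, and consider a set of leaves of level $j$ whose reading leaves some line of $\sigma_j^*$ unopened. By (S2), the law of its leaves on that line does not depend on the secret of that line. All the other secrets are independent and uniform. The set therefore has the same law as if level $j$ were not planted.

Now define a second experiment. Draw the states $\sigma^*$ as before, but start with all levels unplanted. Just before evaluation $j$, redraw level $j$ from its planted law, conditioned on the leaves already read. If this conditioning is impossible, leave the level unchanged.

Given $\sigma^*$, the probability of a sequence of readings is a product over levels. By the preceding observation, each run that is not bad has the same probability in both experiments.

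In the second experiment, the first $i$ answers involve only $\sigma_1^*,\dots,\sigma_{i+1}^*$. The query points numbered less than $j$ are therefore independent of $\sigma_j^*$, and a bad run has probability at most $Jf^\Gamma$. The output is independent of $\sigma_j^*$ for $j\ge T+2$, so it reveals a late state with probability at most $JW^{-\Gamma}$.

The probability in the original experiment is thus at most $Jf^\Gamma+JW^{-\Gamma}=o(1)$. □

**Theorem 16.** *Let $s\ge2$ and $\epsilon>0$. There is a constant $C$ with the following property. For every $K\ge C$ and every randomized method with at most $K^{2\beta-\epsilon}$ evaluations, some instance of (1) satisfies Condition A, has $LR/\varepsilon=K$ and $n\le K^C$, and is solved by the method with probability less than $1/2$. The same holds with $\Omega=\mathbb R^n$ for methods with at most $K^{\beta-\epsilon}$ evaluations. The matrix $A$ can be taken skew-symmetric.*

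*Proof.* By Lemmas 14 and 15, a deterministic method with $T$ evaluations solves the random Problem 12 or 13 with probability $o(1)$. Averaging over the random choices of a randomized method gives a fixed instance with the same bound.

We have $1/\beta=1+2/d$. For large $T$, Problem 12 satisfies

$$LR/\varepsilon\le T^{1/2+(1+2\delta)/d+\delta+o(1)}\le T^{1/(2\beta)+4\delta},$$

and Problem 13 satisfies

$$LR/\varepsilon=O(R^2b_0/\theta)\le T^{1/\beta+6\delta}.$$

Choose $\delta$ small in terms of $\epsilon$, and take the largest $T$ for which the relevant bound is at most $K$. Then decrease $\varepsilon$ until $LR/\varepsilon=K$, which only makes the problem harder. □

## 5. Conclusions

For monotone equations with known linear coupling and monotone Lipschitz blocks of fixed size $s$, the optimal evaluation exponent is $(s-1)/(s+1)$ without constraints. With a known convex constraint it is twice as large. Factors polylogarithmic in the dimension are disregarded in both statements. The exponents are smaller than those of the general methods for every $s$, and they tend to them as $s$ grows.

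Three questions remain open here. We do not know whether a method with storage as small as that of [1] can attain these exponents. The matrix in our lower bounds is not required to be sparse. The upper bound uses the monotonicity of each block, so it does not cover every monotone map with a sparse Jacobian.
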